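# Quantifying and minimizing the memory cost of Fisher regularization over long task sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization in the Fisher metric of all earlier tasks prevents forgetting in linear networks, but the stored metric grows with every task. How much of it must be kept when tasks are correlated in time is not known. Here, we address this question in a linear teacher-student model with latent variables. We derive the exact long-run forgetting of a regularizer built from $m$ running traces of past features, and show that it is governed by how well the traces predict the next task. In particular, when tasks form a homogeneous Markov chain, the Fisher matrix of the previous task alone protects the entire past. When features change on several timescales, perfect retention requires exactly one task's worth of memory per timescale. For an arbitrary distribution of timescales, $m$ traces reduce forgetting to $e^{-2\pi\sqrt m}$, up to a polynomial factor. Under power-law similarity, no learner that stores the same number of directions from the span of its inputs improves on this exponent, whereas storing the last $m$ tasks achieves only $1/m$. A single fixed set of traces attains the same exponent for all distributions at twice the memory.

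## 1 Introduction

Networks trained on a sequence of tasks tend to lose what they learned earlier. One remedy is to penalize weight changes in the Fisher information metric of past tasks [3]. In linear regression, the accumulated metric eliminates forgetting [5], but its rank increases with the number of tasks.

Hiratani [1] studied this regularizer in a teacher-student model with low-dimensional latent variables. That model has two notable ingredients. Each task is generated from the preceding one by resampling some of its features, and the regularizer uses the Fisher matrix of the preceding task only. For two tasks, it gives perfect retention in the over-parameterized limit. Two tasks, however, cannot reveal what this short memory does in a long sequence. Which of the older tasks does it protect? And if some are left unprotected, what should be stored instead?

We show that the answer depends on prediction. An update leaves all past tasks intact when it is orthogonal to their features. To find such an update, the network needs only the part of the past that predicts the incoming features. For a homogeneous Markov chain, this is the last task. More generally, we obtain an exact formula for long-run forgetting, and a sum rule that ties retention to the prediction error of the memory.

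We then determine how much memory is needed when different features persist for different times. If task similarity decays as $k^{-\beta}$ with the lag $k$, in a standard family with $0<\beta<1$, the memory necessary and sufficient for forgetting $\epsilon$ is

$$m=(1+o(1))\,\frac{\log^2(1/\epsilon)}{4\pi^2}$$

tasks' worth of input directions. The leading constant depends on neither $\beta$ nor the readout similarity. A window of recent tasks needs $m=\Theta(1/\epsilon)$.

## 2 Related works

Li and Hiratani [2] extended the model of [1] to any number of tasks and expressed the final error through the similarity matrices, for a learner without memory. Evron et al. [4] related continual regression to the Kaczmarz method. The closest work on limited memory is by Li, Wu and Braverman [7]. They bounded the risk of a rank-constrained regularizer for two tasks, storing leading eigenvectors as in gradient projection methods [6]. Lower bounds in bits are known for worst-case tasks [8, 9]. These works do not give the memory cost of a temporally correlated sequence.

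By comparison, we treat long stationary sequences and obtain upper and lower bounds with the same exponent. The lower bound covers nonlinear and time-varying learners.

Several tools come from other fields. The generating function $h$ below appears in the work of Kwapień and Mycielski on Kaczmarz iterations along stationary sequences [10]. Regularizing against a window of tasks is a block version of the affine projection algorithm [11], which is known to decorrelate autoregressive inputs [12]. Our sum rule applies a classical identity for Schur functions [13], and the link between prediction and Hankel rank comes from realization theory [14]. Root-exponential rates are familiar in rational approximation [15, 16] and for Hankel matrices [18], and relative error bounds for rational interpolants of Markov functions appear in [19]. Granger [20] obtained long memory by mixing Markov chains. Our memory resembles the synaptic cascade of Benna and Fusi [22], although it stores inputs rather than weights.

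## 3 Teacher-student model with a limited Fisher memory

Task $\mu=1,\dots,T$ has input $\boldsymbol x=A_\mu\boldsymbol s\in\mathbb R^{N_x}$ and target $\boldsymbol y^*=B_\mu\boldsymbol s\in\mathbb R^{N_y}$, where $\boldsymbol s\sim\mathcal N(0,I_{N_s})$. The error of a student $W$ is $\epsilon_\mu[W]=\|B_\mu-WA_\mu\|_F^2/N_y$.

The entries of $A_1$ and $B_1$ are independent $\mathcal N(0,1/N_s)$. At each task switch, every entry of $B$ is kept with probability $\rho_b<1$ and resampled otherwise. Entries of $A$ follow the same rule, except that each input neuron has its own persistence $\rho$, drawn from a distribution $\Lambda$ on $[0,1)$. The model of [1] is $\Lambda=\delta_{\rho_a}$. The feature similarity at lag $k$ and its spectrum are

$$\kappa_k=\int\rho^{|k|}d\Lambda,\qquad S=\int P_\rho\,d\Lambda,\qquad P_\rho(z)=\frac{1-\rho^2}{|1-\rho z|^2}.$$

Here $z=e^{i\omega}$. We write $\oint$ for the average over the unit circle.

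We measure long-run forgetting by

$$\bar\epsilon=\liminf_{T\to\infty}\ \liminf_{N_x\to\infty}\ \epsilon_T,\qquad \epsilon_T=\frac1T\sum_{\nu=1}^T\mathbb E_B\,\epsilon_\nu[W_T].$$

The corresponding retention, in the sense of [1], is $1-\bar\epsilon$.

A **learner with memory $m$** keeps a matrix $F_\mu\in\mathbb R^{N_x\times mN_s}$, starting from $W_0=0$ and $F_0=0$. The columns of $F_\mu$ and the rows of $W_\mu-W_{\mu-1}$ must lie in the column span of $[F_{\mu-1},A_\mu]$. They may otherwise depend arbitrarily on the features and on $B_1,\dots,B_\mu$. This class includes low-rank Fisher regularization, gradient projection, and replay of $mN_s$ stored inputs.

Our upper bounds use a **cascade** $F_\mu=[F^1_\mu,\dots,F^m_\mu]$ with rates $q_1,\dots,q_m\in[0,1)$:

$$F^1_\mu=q_1F^1_{\mu-1}+A_\mu,\qquad F^j_\mu=q_jF^j_{\mu-1}+F^{j-1}_{\mu-1}\quad(j\ge2).$$

The weight $W_\mu$ is the limit of gradient flow from $W_{\mu-1}$ on

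$$\ell_\mu=\tfrac12\|B_\mu-WA_\mu\|_F^2+\tfrac\lambda2\|(W-W_{\mu-1})F_{\mu-1}\|_F^2,\qquad\lambda>0.$$

The case $m=0$ is the vanilla model, and $m=1$, $q_1=0$ is the regularizer of [1]. If all rates vanish, the memory holds the last $m$ tasks.

## 4 Impact of task predictability on long-run retention

Let $Q(z)=\prod_j(1-q_jz)$, and define

$$\sigma_Q^2=\min_{\deg p\le m,\ p(0)=1}\oint|p/Q|^2S,\qquad \sigma_\infty^2=\exp\oint\log S.$$

These are the errors in predicting the next task's features from the memory and from the entire past, respectively. With the minimizing polynomial $p$, put

$$\Phi=\frac{p}{\sigma_QQ},\qquad M(z)=\sum_{k\ge0}z^k\oint z^{-k}|\Phi|^2S,\qquad h=\frac1M,\qquad g=1-h.$$

**Theorem 1.** *For every cascade, both limits in the definition of $\bar\epsilon$ exist, $|g|<1$ almost everywhere on the circle, and*

$$\bar\epsilon=\oint|g|^2P_{\rho_b},\qquad \oint\log(1-|g|^2)=\log\frac{\sigma_\infty^2}{\sigma_Q^2}.\tag{1}$$

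*Consequently $\bar\epsilon<1$, and with $\gamma_b=(1+\rho_b)/(1-\rho_b)$,*

$$\bar\epsilon\le\gamma_b\left(1-\sigma_\infty^2/\sigma_Q^2\right).\tag{2}$$

The proof is in Appendix B. It applies to any stationary feature similarity whose spectral measure has a density $S$ with $\log S$ integrable.

The function $1-|g|^2$ is the retention of readout fluctuations at frequency $\omega$. By Eq. (1), its geometric mean equals the ratio of the two prediction errors. The readout similarity only determines how frequencies are weighted.

Let us apply this to $\Lambda=\delta_{\rho_a}$. Without memory, $g=\rho_az$, so the long-run retention is $1-\rho_a^2$ for every $\rho_b<1$. The negative retention found for two tasks in [1] therefore disappears from the long-run average. With the Fisher matrix of the last task, $\sigma_Q=\sigma_\infty$ and $\bar\epsilon=0$. Thus, one stored task protects all of its predecessors.

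## 5 Choice of the cascade

Eq. (2) reduces the design of the memory to a prediction problem, which we solve uniformly over $\Lambda$ in Appendix C.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $m\ge1$.*

*(a) For every $\Lambda$, some cascade of $m$ traces has $\bar\epsilon\le C\gamma_b\sqrt m\,e^{-2\pi\sqrt m}$.*

*(b) There is one cascade of $m$ traces that has $\bar\epsilon\le C\gamma_b\sqrt m\,e^{-\pi\sqrt{2m}}$ for every $\Lambda$.*

Notably, neither bound depends on how slowly the similarity decays. Part (b) shows that ignorance of $\Lambda$ costs at most a factor of two in memory, asymptotically.

## 6 Limits on arbitrary memories

### 6.1 Perfect retention

We next ask whether a different use of the same memory could do better. Proofs for this section are in Appendix D.

**Theorem 3.** *Some learner with memory $m$ has $\bar\epsilon=0$ if and only if the support of $\Lambda$ contains at most $m$ points of $(0,1)$. In that case, a cascade achieves it.*

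The success of the last-task regularizer is thus specific to a single timescale. With two distinct nonzero persistence values, every learner with memory one forgets.

### 6.2 Power-law similarity

Let $\Lambda=\mathrm{Beta}(d,1-2d)$ with $0<d<1/2$. Then $\kappa_k$ decays as $k^{-\beta}$, where $\beta=1-2d$.

**Theorem 4.** *For this $\Lambda$, there are constants $c_d,C_d>0$ such that the following hold for all $m\ge1$.*

*(a) Every learner with memory $m$ has $\bar\epsilon\ge c_d(1-\rho_b)\,m^{-7}e^{-2\pi\sqrt m}$.*

*(b) If $F_\mu$ always lies in the span of the last $m$ tasks, then $\bar\epsilon\ge c_d(1-\rho_b)/m$. The cascade with zero rates has $\bar\epsilon\le C_d\gamma_b/m$.*

Together, Theorems 2(a) and 4(a) identify the smallest attainable forgetting:

$$\inf\bar\epsilon=\exp\left(-2\pi\sqrt m+O(\log m)\right).$$

Inverting this relation gives the memory law stated in the Introduction.

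## 7 Discussion

We analyzed how much Fisher information a network must store over a long sequence of correlated tasks. The cost is set by the timescales on which the features change, and it does not grow with the number of tasks. Under power-law similarity, a few running averages of past features are far more effective than the same number of intact recent tasks. This suggests a possible role for slowly decaying input traces in biological learning: they can protect old associations by removing the predictable part of a new input.

**Limitations.** The model is linear and stationary. We take $N_x\to\infty$ before $T\to\infty$, so the results do not describe sequences that exhaust the input dimension. The lower bounds concern learners that remain in the span of their data. They do not cover operations on individual neurons, such as gating, which can exploit more than task similarity. A polynomial gap remains between Theorems 2(a) and 4(a), and we have not shown that the factor of two in Theorem 2(b) is necessary. All results are analytical and have not been tested on nonlinear networks.

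## Appendix A. Problem setting and classical facts

**Assumption on the features.** We use only that the features are independent of the readouts and that, almost surely,

$$\tfrac{N_s}{N_x}A_\mu^\top A_\nu\to\kappa_{\mu-\nu}I\qquad(N_x\to\infty).\tag{3}$$

This follows from the law of large numbers, and it also holds for the Gaussian model of [2] with the same similarities. The matrix $K_T=(\kappa_{\mu-\nu})_{\mu,\nu\le T}$ is positive definite. We condition on the features throughout.

Inputs determine $A_\mu$ only up to a rotation of the latent axes. This is no obstacle to building the cascade. If $\kappa_1>0$, the normalized overlap of $A_\mu$ with $F^1_{\mu-1}$ tends to a positive multiple of $I$, so its polar factor aligns the axes.

**Change of variables.** Put $t=(1-\rho)/(1+\rho)\in(0,1]$ and $\zeta=|1-z|/2\in[0,1]$. Then

$$S(\zeta)=\int\frac{t\,d\Lambda}{t^2+(1-t^2)\zeta^2}.\tag{4}$$

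Hence $S$ is bounded below by a positive constant, $S$ is nonincreasing in $\zeta$, and $\zeta^2S$ is nondecreasing. We also use $\xi=(1-z)/(1+z)$, which maps the circle to the imaginary axis.

**Finitely many timescales.** If $\Lambda$ is a positive measure with atoms $\rho_1<\dots<\rho_k$ and no other mass, then

$$S=\frac{\sigma_\infty^2}{|\Psi|^2},\qquad \Psi=\frac{\prod_{i\le k}(1-\rho_iz)}{\prod_{j<k}(1-r_jz)},\qquad \rho_j<r_j<\rho_{j+1}.\tag{5}$$

Indeed, as a function of $\zeta^2$, the sum (4) has one zero between consecutive poles, where an atom at $\rho=0$ counts as a pole at $-\infty$. These zeros exhaust the degree of its numerator.

**Prediction theory [13].** If $\log S$ is integrable, then $\sigma_\infty^2$ is the infimum of $\oint|p|^2S$ over polynomials with $p(0)=1$. Moreover, the closed spans of $\{z^{-k}:k>n\}$ in $L^2(S)$ have trivial intersection. For any weight that is positive almost everywhere, the minimizing polynomial of degree at most $m$ has no zero in the closed disc.

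**Ganelius's inequality** ([16]; see [17, Theorem 2.6] with $r=1/2$). There is an absolute constant $C_0$ such that, for every $n$, there are $t_1,\dots,t_n\in(0,1]$ with

$$\mathcal B(t)^2\le C_0\,\frac{e^{-\pi\sqrt{2n}}}{t}\quad(0<t\le1),\qquad \mathcal B(t)=\prod_j\frac{t-t_j}{t+t_j}.\tag{6}$$

By continuity, we may take these points distinct.

## Appendix B. Long-run forgetting of a cascade

### B.1 Reduction to a stationary iteration

For large $N_x$, the minimum of $\ell_\mu$ is zero, and gradient flow gives

$$W_\mu=W_{\mu-1}+(B_\mu-W_{\mu-1}A_\mu)\widetilde A_\mu^+,$$

where $\widetilde A_\mu$ is the component of $A_\mu$ orthogonal to $F_{\mu-1}$. The nonzero traces have linearly independent columns. Thus $W_TA_\nu$ is linear in the readouts, with coefficients that are continuous in the Gram matrix (3).

In the limit, the problem decouples over latent and output coordinates. The features become unit vectors $a_\mu=z^{-\mu}\in L^2(S)$. The readouts become a stationary scalar process $b_\mu$ with spectrum $P_{\rho_b}$, which we extend to all integer times.

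Let $\phi'_\mu$ be the normalized component of $a_\mu$ orthogonal to the traces. It is a linear combination of $a_1,\dots,a_\mu$. Let $\tilde b'_\mu$ be the same combination of the readouts. By induction, the weight $w_\mu$ maps each trace to the corresponding combination of readouts. Therefore

$$w_\mu=w_{\mu-1}+\left(\tilde b'_\mu-\langle w_{\mu-1},\phi'_\mu\rangle\right)\phi'_\mu.\tag{7}$$

If the cascade had been running forever, its traces before task $\mu$ would span $\{z^{1-\mu}p/Q:\deg p<m\}$. We would then have $\phi'_\mu=\phi_\mu$ and $\tilde b'_\mu=\tilde b_\mu$, where

$$\phi_\mu=z^{-\mu}\Phi,\qquad \tilde b_\mu=\sum_{k\ge0}\Phi_kb_{\mu-k}.$$

The coefficients of the actual traces differ from the stationary ones by $O(\vartheta^\mu)$ in $\ell^1$, for some $\vartheta<1$. The stationary traces and $a_\mu$ are linearly independent, so the same estimate holds for the coefficients of $\phi'_\mu$.

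Let $w^\circ_\mu$ solve (7) with $(\phi_\mu,\tilde b_\mu)$, starting from zero. Projections are contractions, so the root mean square of $\|w_\mu\|$ is $O(\mu)$. The root mean square of $\|w_\mu-w_\mu^\circ\|$ consequently grows by at most $O(\mu\vartheta^\mu)$ at step $\mu$, and stays bounded. Hence

$$\frac1T\sum_\nu\mathbb E\langle w_T-w_T^\circ,a_\nu\rangle^2=O(\|K_T\|/T)\to0,$$

because $\kappa_k\to0$. It suffices to analyze $w_T^\circ$.

### B.2 Sum rule

The sequence $\phi_\mu$ has spectrum $\widetilde S=|\Phi|^2S$, with $\oint\widetilde S=1$. In the disc, $2\operatorname{Re}M-1$ is the Poisson integral of $\widetilde S$. Thus $\operatorname{Re}M>1/2$, the function $h$ is bounded and outer, and $h(0)=1$. Almost everywhere on the circle,

$$\widetilde S=M+\overline M-1,\qquad 1-|g|^2=2\operatorname{Re}h-|h|^2=|h|^2\widetilde S>0.\tag{8}$$

Since $\Phi$ has no zero in the closed disc, $\oint\log|\Phi|^2=-\log\sigma_Q^2$. Averaging the logarithm of the second identity in (8) proves the sum rule in (1).

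### B.3 Error on an individual task

Let $E_k$ be the orthogonal projection onto $\phi_k^\perp$. Iterating (7) and using stationarity,

$$\langle w_T^\circ,a_\nu\rangle=\sum_{\mu=1}^T\tilde b_\mu J^{T-\nu}_{\mu-\nu},\qquad J^n_k=\langle\phi_k,E_{k+1}\cdots E_na_0\rangle,$$

where $J_k^n=0$ for $k>n$. For any vector $v$, Pythagoras' theorem telescopes to

$$\sum_{k\le n}\langle\phi_k,E_{k+1}\cdots E_nv\rangle^2\le\|v\|^2.\tag{9}$$

Let $\eta_n$ be the norm of the projection of $a_0$ onto the closed span of $\{\phi_k:k>n\}$. Since $\log\widetilde S$ is integrable, $\eta_n\to0$. For $n'>n$, the entries of $J^{n'}$ with $n<k\le n'$ have $\ell^2$ norm at most $\eta_n$. Also, $\|E_{n+1}\cdots E_{n'}a_0-a_0\|\le2\eta_n$. By (9), $\|J^{n'}-J^n\|_2\le3\eta_n$, so $J^n$ converges in $\ell^2$ to some $J$.

To identify $J$, note that the relation $hM=1$ gives, by induction on $n$,

$$E_n\cdots E_{k+1}\phi_k=\sum_{j=0}^{n-k}h_j\phi_{k+j}=z^{-k}\Phi\sum_{j=0}^{n-k}h_jz^{-j}.$$

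These vectors are bounded in $L^2(S)$ and converge in measure to $z^{-k}\Phi\bar h$. They therefore converge weakly, and $J_k=\oint z^{-k}\Phi\bar hS$.

Now represent $b_k$ by $z^{-k}\in L^2(P_{\rho_b})$. The limiting error $\sum_kJ_k\tilde b_k-b_0$ is represented by

$$h\widetilde S-1=h(\overline M-1)=\frac h{\bar h}\,\bar g,$$

which has modulus $|g|$. The process $\tilde b$ has a bounded spectrum. Hence the mean squared error on task $\nu$ is uniformly bounded, and it tends to $\oint|g|^2P_{\rho_b}$ as $\nu\to\infty$ and $T-\nu\to\infty$. Averaging over $\nu$ completes the proof of (1).

Finally, Jensen's inequality gives $\oint(1-|g|^2)\ge\sigma_\infty^2/\sigma_Q^2$. Since $P_{\rho_b}\le\gamma_b$, Eq. (2) follows. ∎

## Appendix C. Choice of the rates

Because $\bar\epsilon\le1$, we may assume that $m$ is large. In this appendix, $C$ denotes absolute constants.

### C.1 Rates tuned to the similarity

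**Approximation by finitely many timescales.** Put $k=m-1$, and let $\zeta_1,\dots,\zeta_{2k}$ be the points in (6). We first find a spectrum $S_1$ of the form (4), with at most $k$ atoms, that agrees with $S$ at these points. If $\Lambda$ is supported on at most $k$ points, take $S_1=S$. Otherwise, apply $k$-point Gaussian quadrature, in the variable $\tau=t^2$, to the measure

$$\frac{t\,d\Lambda}{\prod_j\left(\tau+(1-\tau)\zeta_j^2\right)}.$$

The rule has positive weights and nodes in $(0,1)$. It is exact for polynomials of degree $2k-1$. Multiplying its weights back by the denominator gives the required $S_1$.

**Relative error.** By (4), both $\zeta S(\zeta)$ and $\zeta S_1(\zeta)$ are analytic with positive real part on $\operatorname{Re}\zeta>0$. The difference $D$ of their logarithms thus satisfies $|\operatorname{Im}D|<\pi$. It follows that $\tanh(D/4)$ is bounded by one and vanishes at every $\zeta_j$. The Schwarz lemma gives $|\tanh(D/4)|\le|\mathcal B|$.

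Put $\zeta_0=4C_0e^{-2\pi\sqrt k}$. For $\zeta_0\le\zeta\le1$, Eq. (6) gives $|\mathcal B|\le\frac12\sqrt{\zeta_0/\zeta}$, and hence

$$|\log(S/S_1)|\le3\sqrt{\zeta_0/\zeta}.$$

To control lower frequencies, define $S_2=S_1(1+\zeta_0^2/\zeta^2)$ and $R=S/S_2$. The monotonicity properties after (4) hold for both $S$ and $S_1$. We obtain

$$|\log R|\le4\sqrt{\zeta_0/\zeta}\quad(\zeta\ge\zeta_0),\qquad \tfrac12e^{-3}(\zeta/\zeta_0)^4\le R\le e^3\quad(\zeta\le\zeta_0).$$

Since $\zeta$ is comparable to $|\omega|$ on $[-\pi,\pi]$,

$$\oint(R-1-\log R)\le C\zeta_0\log(1/\zeta_0).$$

**The cascade.** Choose $q_0\in(0,1)$ so that $\zeta^2+\zeta_0^2$ is proportional to $|1-q_0z|^2$. By (5), $1/S_2$ is proportional to $|p/Q|^2$, where

$$p=(1-z)\prod_i(1-\rho_iz),\qquad Q=(1-q_0z)\prod_j(1-r_jz).$$

Both have degree at most $m$. We take $q_0$ and the $r_j$ as rates, padded with zeros. Using this $p$ as a candidate for $\sigma_Q^2$, and $\oint\log|p/Q|^2=0$, we get

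$$\log\frac{\sigma_Q^2}{\sigma_\infty^2}\le\log\oint R-\oint\log R\le\oint(R-1-\log R)\le C\sqrt m\,e^{-2\pi\sqrt m}.$$

Eq. (2) now proves Theorem 2(a). ∎

### C.2 Rates independent of the similarity

Put $\delta=e^{-\pi\sqrt{2m}}$ and $L=\lceil\log_2(1/\delta)\rceil$. Let $t_1,\dots,t_m$ consist of the dyadic points $1,2^{-1},\dots,2^{-L}$, a second copy of $1$, and the $m-L-2$ points given by (6). Since $L=O(\sqrt m)$, the product $\mathcal B$ over all $m$ points satisfies $\mathcal B(t)^2\le C\delta/t$ on $(0,1]$.

Set $q_j=(1-t_j)/(1+t_j)$. In the variable $\xi$, the functions $p/Q$ with $\deg p\le m$ are exactly the ratios $P(\xi)/\prod_j(\xi+t_j)$ with $\deg P\le m$. Call them admissible.

For $t\in(0,1]$, let $t'$ be the smallest dyadic point above that is at least $t$. Define

$$e_t(\xi)=\mathcal B(t)\,\mathcal B(\xi)\,\frac{t+t'}{\xi-t'},\qquad R_t(\xi)=\frac{\xi}{\xi+t}\left(1+e_t(\xi)\right).$$

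If $t$ is one of the $t_j$, then $e_t=0$. Otherwise, $\mathcal B(t)\mathcal B(-t)=1$ gives $e_t(-t)=-1$. In both cases $R_t$ is admissible. The double zero of $\mathcal B$ at $1$ gives $e_t(1)=0$.

Either $t'\le2t$ or $t'\le\delta$, so $\mathcal B(t)^2t'\le C\delta$. On the imaginary axis, $|\mathcal B(\xi)|=1$, and therefore

$$|e_t(\xi)|^2\le4\mathcal B(t)^2\min\{1,t'/|\xi|\}\le C\min\{1,\delta/|\xi|\}.\tag{10}$$

We also set $R_0=1$ and $e_0=0$.

Suppose first that $\Lambda$ has finite support. By (5), the zeros and poles of $\Psi/\xi$ interlace in $[-1,0]$. Its partial fraction expansion gives

$$\Psi=\sum_l v_l\,\frac{\xi}{\xi+u_l},\qquad v_l\ge0,\quad u_l\in[0,1].$$

For imaginary $\xi$, all terms lie in one quadrant, so their moduli sum to at most $\sqrt2|\Psi|$. Thus the admissible function $\Phi_0=\sum_lv_lR_{u_l}$ satisfies the bound (10), with another constant, for $|\Phi_0/\Psi-1|^2$. Moreover, $\Phi_0/\Psi-1$ is analytic in the closed disc and vanishes at $z=0$. Hence

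$$\frac{\sigma_Q^2}{\sigma_\infty^2}\le\oint\left|\frac{\Phi_0}\Psi\right|^2=1+\oint\left|\frac{\Phi_0}\Psi-1\right|^2\le1+C\delta\log(1/\delta).$$

A general $\Lambda$ is a weak limit of finitely supported ones. Along such a sequence, $\sigma_Q^2$ converges. The quantity $\sigma_\infty^2$ is upper semicontinuous, being an infimum of continuous functionals. The inequality therefore passes to the limit, and Eq. (2) proves Theorem 2(b). ∎

## Appendix D. Lower bounds

### D.1 Testing the memory at every task switch

Let $\chi_k$ be the Fourier coefficients of the bounded function $1/S$. For $Y=\sum_{j\ge0}Y_jz^j\in H^2$, define the Hankel operator

$$(\Gamma Y)_l=\sum_{j\ge0}\chi_{l+j}Y_j\qquad(l\ge1).$$

This is the coefficient of $z^{-l}$ in $Y/S$. A *test filter* is a function $Y$ with real coefficients that is analytic in the disc, continuous on its closure, and zero at $z=1$.

**Lemma.** *Let $Y^1,\dots,Y^n$ be test filters, and let $G$ be the Gram matrix of the vectors $\Gamma Y^i$. Consider a learner with memory $m$. Suppose either that $n=m+1$, or that $F_\mu$ always lies in the span of the last $m$ tasks and each $Y^i$ is divisible by $z^m$. Then*

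$$\bar\epsilon\ge\frac{1-\rho_b}4\cdot\frac{\lambda_{\min}(G)}{\sup_{|z|=1}\sum_i|Y^i/S|^2}.$$

*Proof.* Let $\mathbf A=[A_1,\dots,A_T]$ and $\widehat K=\frac{N_s}{N_x}\mathbf A^\top\mathbf A$, so that $\widehat K\to K_T\otimes I$. Choose an output row uniformly at random. For large $N_x$, this row of $W_T$ equals $\frac{N_s}{N_x}(\mathbf AX)^\top$ for a unique $X=(X_1,\dots,X_T)$ with $X_\nu\in\mathbb R^{N_s}$. Let $b$ collect the corresponding rows of the readouts, and let $r=\widehat KX-b$. Then

$$\mathbb E\|b\|^2=T,\qquad \mathbb E\|r\|^2=T\epsilon_T,\qquad \|X\|\le\frac{1+o(1)}{\min S}\left(\|r\|+\|b\|\right).$$

For a function $V$ on the circle, write $(V*X)_\mu=\sum_kV_kX_{\mu-k}$, extending $X$ by zero.

*Constraint imposed by the memory.* The rows of $W_T-W_\mu$ lie in the span of $F_\mu,A_{\mu+1},\dots,A_T$. Hence $(X_1,\dots,X_\mu)$ lies in an affine subspace of dimension at most $mN_s$ that is determined by $B_1,\dots,B_\mu$. Under either hypothesis, the vector

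$$\left((Y^i*X)_\mu\right)_{i\le n}\in\mathbb R^{nN_s}$$

is therefore confined to an affine subspace of codimension at least $N_s$, again determined by $B_1,\dots,B_\mu$.

*Constraint imposed by a small error.* Fix $\delta>0$. There are trigonometric polynomials $V^i$ with real coefficients such that $\|SV^i-Y^i\|_\infty\le\delta$. To construct them, cut $Y^i$ off near $z=1$, divide by $|1-z|^2S$, approximate uniformly by a trigonometric polynomial, and multiply by $|1-z|^2$. This works because $|1-z|^2S$ is bounded, and is continuous and positive away from $z=1$.

Let the degrees of the $V^i$ be less than $L$. For $L\le\mu\le T-L$, applying $V^i$ to $\widehat KX=r+b$ gives

$$(Y^i*X)_\mu-(V^i*b)_\mu=(V^i*r)_\mu+\mathrm{rem}^i_\mu.\tag{11}$$

The remainder has $\ell^2$ norm at most $\sqrt n\,(\delta+o(1))\|X\|$ over all $(i,\mu)$.

*Future readouts.* For each readout entry, the differences $b_{\nu+1}-\rho_bb_\nu$ are martingale differences with conditional variance at least $(1-\rho_b)/N_s$. The filter $1-\rho_bz$ has norm at most two. Thus, given $B_1,\dots,B_\mu$, the future readouts have covariance at least $\frac{1-\rho_b}{4N_s}I$.

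Put $G'_{ij}=\sum_{k<0}V^i_kV^j_k$. Project the left side of (11) onto $N_s$ orthonormal directions normal to the affine subspace above. The term involving $X$ becomes a function of $B_1,\dots,B_\mu$. The left side of (11) therefore has expected squared norm at least $\frac{1-\rho_b}4\lambda_{\min}(G')$ for each $\mu$.

Summing over $\mu$ and using Minkowski's inequality yields

$$\sqrt{\left(1-\tfrac{2L}T\right)\tfrac{1-\rho_b}4\lambda_{\min}(G')}\le\Big\|\sum_i|V^i|^2\Big\|_\infty^{1/2}\sqrt{\epsilon_T}+C'(\delta+o(1))(1+\sqrt{\epsilon_T}),$$

where $C'$ depends only on $n$ and $S$. Let $N_x\to\infty$, then $T\to\infty$, and then $\delta\to0$. In the last limit, $V^i\to Y^i/S$ uniformly and $G'\to G$. ∎

### D.2 Perfect retention

Suppose that the support of $\Lambda$ contains at most $m$ points of $(0,1)$. Then the numerator and denominator of $\Psi$ in (5) have degree at most $m$. Taking the $r_j$ as rates, padded with zeros, gives $\sigma_Q=\sigma_\infty$ and hence $\bar\epsilon=0$.

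Conversely, suppose that some learner has $\bar\epsilon=0$. Polynomials vanishing at $1$ are dense in $H^2$, so the Lemma forces $\operatorname{rank}\Gamma\le m$. By Kronecker's theorem, $\sum_{k\ge1}\chi_kz^k$ is a ratio of polynomials of degree at most $m$. Then $1/S$, and hence $S$, is a rational function of $\zeta^2$ of degree at most $m$. By Stieltjes inversion in (4), each support point of $\Lambda$ in $(0,1)$ gives a distinct pole. This proves Theorem 3. ∎

### D.3 Power-law similarity

In this subsection, $c$ and $C$ depend only on $d$. The moments of $\mathrm{Beta}(d,1-2d)$ are

$$\kappa_k=\prod_{j=1}^k\frac{j-1+d}{j-d}.$$

These are the autocorrelations of fractionally integrated noise. Its spectrum is $S=s_d|1-z|^{-2d}$ for a constant $s_d>0$, and its partial autocorrelations are $d/(k-d)$ [21]. The Fourier coefficients of $1/S$ are the beta integrals

$$\chi_k=-\frac{\sin\pi d}{\pi s_d}\int_0^1\rho^{k-1-d}(1-\rho)^{2d}d\rho\qquad(k\ge1).$$

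Let $U$ be a real rational function with no pole in the closed disc and with $U=0$ at $z=1$. Then $Y=(1-z)^{-2d}U$ is a test filter, and $|Y/S|=|U|/s_d$ on the circle. Pair $\Gamma Y$ with the Taylor coefficients of any $f\in H^2$ satisfying $fU\ge0$ on $(0,1)$. The Cauchy–Schwarz inequality gives

$$\|\Gamma Y\|_2\,\|f\|_2\ge c\int_0^1f(\rho)U(\rho)\,d\rho.\tag{12}$$

**Window of recent tasks.** Take

$$q=1-\frac1{2m},\qquad f=\frac1{1-qz},\qquad U=z^m(1-z)f.$$

Then $\|U\|_\infty\le2$ and $\|f\|_2^2\le2m$. On the interval $\frac1{4m}\le1-\rho\le\frac1{2m}$, we have $fU\ge m/8$. Eq. (12) gives $\|\Gamma Y\|_2^2\ge c/m$, and the Lemma with $n=1$ proves the lower bound in Theorem 4(b).

For the cascade with zero rates,

$$\frac{\sigma_\infty^2}{\sigma_Q^2}=\prod_{k>m}\left(1-\frac{d^2}{(k-d)^2}\right).$$

The upper bound in Theorem 4(b) follows from (2).

**Arbitrary memory.** Put $n=m+1$ and $t_j=e^{2\pi(\sqrt j-\sqrt n)}$ for $j=1,\dots,n$. Consider the real $n$-dimensional space

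$$\mathcal U=\left\{\frac{\xi P(\xi)}{\prod_j(\xi+t_j)}:\ \deg P<n\right\}.$$

The function $\varphi(v)=\log\coth(\pi|v|)$ decreases in $|v|$ and has integral $\pi/4$ over $\mathbb R$. Comparison with an integral gives

$$\log\prod_{l\ne j}\frac{t_j+t_l}{|t_j-t_l|}=\sum_{l\ne j}\varphi(\sqrt l-\sqrt j)\le\int_0^\infty\varphi(\sqrt x-\sqrt j)\,dx\le\frac\pi2\sqrt j+C.\tag{13}$$

For $U\in\mathcal U$ and $\theta\in[1-1/n,1]$, Lagrange interpolation in the variable $\xi$ reads

$$U(\xi)=\sum_jU(\theta t_j)\,\frac{1+\theta}\theta\,\frac{\xi}{\xi+t_j}\prod_{l\ne j}\frac{\xi-\theta t_l}{\xi+t_l}\cdot\frac{\theta t_j+t_l}{\theta(t_j-t_l)}.$$

On the imaginary axis, every factor involving $\xi$ has modulus at most one. Also, $\theta^{-n}\le4$ and $e^{\pi\sqrt j/2}=t_j^{1/4}e^{\pi\sqrt n/2}$. By (13) and the Cauchy–Schwarz inequality,

$$\|U\|_\infty^2\le Cn\,e^{\pi\sqrt n}\sum_jt_j^{1/2}U(\theta t_j)^2.$$

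The intervals $[(1-1/n)t_j,t_j]$ are disjoint, because $t_{j-1}/t_j\le e^{-\pi/\sqrt n}<1-1/n$. Averaging over $\theta$ therefore gives

$$\|U\|_\infty^2\le Cn^2e^{\pi\sqrt n}\int_{t_1/2}^1U(\xi)^2\xi^{-1/2}d\xi.\tag{14}$$

Now apply (12) with $f=(1-z)^{-1/2+\varepsilon}U$ and $\varepsilon=1/(4\sqrt n)$. We have $\|f\|_2\le Cn^{1/4}\|U\|_\infty$. For $z=\rho\in(0,1)$, the quantities $1-\rho$ and $\xi$ are comparable, as are $d\rho$ and $|d\xi|$. Moreover, $\xi^\varepsilon\ge c$ on $[t_1/2,1]$. The right side of (12) is thus at least a constant times the integral in (14), and

$$\|\Gamma Y\|_2\ge c\,n^{-9/4}e^{-\pi\sqrt n}\,\|U\|_\infty\qquad\text{for every }U\in\mathcal U.$$

By Auerbach's lemma, $\mathcal U$ has a basis $U^1,\dots,U^n$ with $\|U^i\|_\infty=1$ and $\|\sum_ix_iU^i\|_\infty\ge\max_i|x_i|$ for all real $x_i$. The corresponding test filters satisfy

$$\lambda_{\min}(G)\ge c\,n^{-11/2}e^{-2\pi\sqrt n},\qquad \sum_i|Y^i/S|^2\le Cn.$$

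The Lemma gives $\bar\epsilon\ge c(1-\rho_b)\,n^{-13/2}e^{-2\pi\sqrt n}$. Since $n=m+1$, this proves Theorem 4(a). ∎
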